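\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proofa}{{\noindent\bfseries Proof: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ab}{a^{\mathcal{B}}}
\newcommand{\mb}{m^{\mathcal{B}}}
\newcommand{\eb}{\eta^{\mathcal{B}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\title{\textbf{Gyroscope-Free State Estimation Using a Single Bearing\\ under Geometric Excitation Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
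This paper asks whether a gyroscope is needed to estimate the position, linear velocity and orientation of a rigid body that carries an accelerometer and a magnetometer and measures its bearing to one landmark. The magnetic field is assumed noncollinear with gravity and with the bearing. The rotational motion is arbitrary. We classify the motions that these three sensors cannot tell apart, and show that a generic motion is determined on every time interval. We then design a gyroscope-free Riccati observer for bounded smooth motions whose distance to the field line through the landmark lies between known positive bounds. It converges globally and exponentially if the vehicle regularly and transversally crosses the plane through the landmark normal to the field, the triple product of the measurements is persistently exciting, and the vehicle has uniformly zero mean rate of circling around the field line. Under these conditions, small continuous sensor errors of size $\varepsilon$ cause an asymptotic error $O(\varepsilon\ln(1/\varepsilon))$.
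\end{abstract}

\section{Introduction}
An inertial navigation system (INS) integrates the readings of a gyroscope and an accelerometer, and relies on other sensors to correct the resulting drift. When satellite positioning is unavailable, the correction often comes from bearings to known landmarks. It is of basic interest to know how few sensors can still provide the full state of the vehicle, that is, its position, velocity and orientation.

Globally exponentially convergent position observers using one bearing and velocity information are given in \cite{Batista,HamelSamson}. Observers that fuse several bearings with inertial measurements are developed in \cite{WBT,WangTayebi,Abi}. Benahmed and Berkane \cite{BB} estimate the full state from four sensors: a gyroscope, an accelerometer, a magnetometer and a single bearing. Their observer converges globally and exponentially under persistency of excitation (PE) of the bearing, and they describe this sensor set as ``very minimal''. The gyroscope is central to these inertial designs, because the body-frame dynamics are linear once the angular velocity is known.

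On the other hand, gyroscope-free attitude observers use additional information, such as two constant reference directions and Euler's equations \cite{MagnisPetit}, or an array of accelerometers \cite{Ng}. Martinelli \cite{Martinelli} studies visual-inertial systems with reduced sets of inertial sensors, including cases with one point feature and no gyroscope. That observability analysis is local and concerns a different sensor set. In the setting of \cite{BB}, the magnetic field is the only measured vector with a known inertial direction. Without the gyroscope, the rotation about that field is an unknown function of time.

In this paper, we show that the gyroscope can nevertheless be removed, whereas none of the other three sensors can. We assume throughout that the magnetic field is noncollinear with gravity and with the bearing. We use no model of the angular velocity, no bound on it, and no low-acceleration approximation. The contributions are the following.
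\begin{itemize}
\item We classify all pairs of motions with identical measurements (Theorem~\ref{th:class}). The key is a first integral of the pair. It follows that generic motions are globally observable, as are all motions that pass a simple geometric test (Theorem~\ref{th:obs}).
\item For bounded smooth motions that stay away from the field line through the landmark, we immerse the dynamics normal to the field into a linear time-varying (LTV) system, and give a necessary and sufficient condition for its uniform observability (Theorem~\ref{th:uo}).
\item Under that condition, we obtain a globally exponentially convergent observer with a noise bound (Theorem~\ref{th:main}). It needs known bounds on the distance to the field line, and regular transversal crossings of the plane through the landmark normal to the field.
\end{itemize}
To our knowledge, neither global observability nor a convergent observer was previously available for these three sensors.

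Several tools are borrowed. Immersions for quadratic outputs appear in \cite{HamelSamson,Theodosis,BerkaneQuad}. Multiplying a quadratic equation by monomials before treating it as linear is a standard device for polynomial systems, see \cite{XL}. The passage to limit motions follows the method of limiting equations \cite{Artstein}. The observability analysis itself is specific to the problem: the criteria of \cite[Lemma 2.7]{HamelSamson} and \cite{BerkaneUO} concern constant dynamics or cascades of constant blocks, and our LTV system is not given in either form.

Section~\ref{sec:prelim} recalls the Riccati observer and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:examples} gives examples and counterexamples, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
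The canonical basis of $\R^3$ is $e_1,e_2,e_3$, and $R_3(\theta)\in\mathrm{SO}(3)$ is the rotation of angle $\theta$ about $e_3$. Euclidean and induced norms are written $\|\cdot\|$. The imaginary unit is $i$, the conjugate of $q\in\Cx$ is $\bar q$, and the conjugate transpose of a matrix $M$ is $M^*$. We identify the Hermitian $n\times n$ matrices with $\R^{n^2}$. All intervals have positive length.

\subsection{Riccati Observers for LTV Systems}
Consider the system $\dot x=A(t)x$, $y=C(t)x$, where $A$ and $C$ are bounded and measurable, and let $\phi$ be the transition matrix of $A$.

\begin{definition}[Uniform Observability]
The pair $(A,C)$ is uniformly observable (UO) if, for some $\delta,\mu>0$,
\begin{equation}\label{eq:uo}
\frac1\delta\int_t^{t+\delta}\|C(\tau)\phi(\tau,t)x\|^2\,\mathrm{d}\tau\ge\mu\|x\|^2
\end{equation}
for all $x$ and all $t\ge0$.
\end{definition}

Given constant positive definite matrices $P(0)$, $Q$ and $V$, the Riccati observer is
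\begin{subequations}\label{eq:ric}
\begin{align}
\dot{\hat x}&=A\hat x+K(y-C\hat x),\qquad K=PC^\top Q,\\
\dot P&=AP+PA^\top-PC^\top QCP+V.
\end{align}
\end{subequations}
We use the following classical fact \cite{KalmanBucy}, \cite[Lemma 2.6]{HamelSamson}; see \cite[Remark 4]{BerkaneUO} for measurable coefficients. If $(A,C)$ is UO, then $K$ is bounded and $\dot e=(A-KC)e$ is uniformly exponentially stable. The constants depend only on $\delta,\mu,P(0),Q,V$ and the bounds on $A$ and $C$.

\section{Problem Formulation}\label{sec:problem}
Let $p$ and $v=\dot p$ be the position and velocity of the vehicle in an inertial frame centered at the landmark, and let $R\in\mathrm{SO}(3)$ be its attitude. The gravity vector $g$ and the unit direction $m$ of the magnetic field are constant and known. A \emph{motion} on an interval is a pair $(p,R)$ with $p$ of class $C^2$ and $R$ continuous.

\begin{assumption}[Available Measurements]\label{as:meas}
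Only the following body-frame signals are measured:
\begin{equation}\label{eq:meas}
\ab=R^\top(\ddot p-g),\quad \eb=R^\top\frac{p}{\|p\|},\quad \mb=R^\top m.
\end{equation}
\end{assumption}

\begin{assumption}[Noncollinearity]\label{as:noncol}
One has $g\times m\ne0$, and all motions considered satisfy $p\times m\neq0$ at all times.
\end{assumption}

These two assumptions are in force throughout. None of the three sensors can be dispensed with, even if the angular velocity is measured. Indeed, translating $p$ affects only $\eb$, and replacing $p$ by $2p$ affects only $\ab$. Replacing $(p,R)$ by $(Sp,SR)$, with $S$ a constant rotation about $g$, affects only $\mb$. The gyroscope is therefore the only sensor of \cite{BB} that might be redundant.

Choose the inertial axes so that
\[
m=e_3,\qquad g=\gamma e_1+g_3e_3,\qquad\gamma>0,
\]
and write
\[
q:=p_1+ip_2=\rho e^{i\theta},\qquad z:=p_3,
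\]
with $\rho>0$ and $\theta$ continuous. We call the line $q=0$ the \emph{magnetic axis} and the plane $z=0$ the \emph{equatorial plane}. The half-plane $\theta=\pi$ (mod $2\pi$) consists of the points vertically above the magnetic axis. An \emph{overflight} is an instant at which $\theta=\pi$ (mod $2\pi$) and $\dot\theta\ne0$. Its direction is the sign of $\dot\theta$.

\begin{definition}[Twin]
A twin of a motion is a different motion on the same interval that produces the same signals \eqref{eq:meas}.
\end{definition}

Our objectives are to find all twins, and to estimate $(p,v,R)$ from any initial guess without differentiating the measurements.

\section{Main Results}\label{sec:main}
We first eliminate the attitude and classify the twins. We then derive an LTV model, analyze its uniform observability, and build the observer on it.

\subsection{Reduced Model}
Form the TRIAD frame \cite{ShusterOh} $B=[\,b_1\ b_2\ b_3\,]$ with
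\[
b_3=\mb,\qquad b_2=\frac{\mb\times\eb}{\|\mb\times\eb\|},\qquad b_1=b_2\times b_3,
\]
and define the measured scalars
\[
a_j:=b_j^\top\ab,\qquad \kappa:=\frac{(\mb)^\top\eb}{\|\mb\times\eb\|}.
\]
Up to a positive factor, $a_2$ is the triple product of the three measurements.

\begin{lemma}\label{lem:red}
The motions producing given signals \eqref{eq:meas} correspond one-to-one to the solutions $(q,z)$, with $q$ nowhere zero, of
\begin{subequations}\label{eq:red}
\begin{align}
\ddot z&=g_3+a_3,\label{eq:z}\\
\ddot q&=\gamma+(a_1+ia_2)\,q/|q|,\label{eq:q}\\
z&=\kappa|q|.\label{eq:kappa}
\end{align}
\end{subequations}
The attitude is $R=R_3(\theta)B^\top$.
\end{lemma}
\begin{proofa}
For a motion, $Rb_3=e_3$ and $Rb_2=e_3\times p/\rho=R_3(\theta)e_2$, so $RB=R_3(\theta)$. Hence $\ddot p=g+R_3(\theta)B^\top\ab$, which is \eqref{eq:z}--\eqref{eq:q}, and $\kappa=z/\rho$. Conversely, take a solution of \eqref{eq:red} and set $R=R_3(\theta)B^\top$. Then $R^\top m=\mb$ and $R^\top(\ddot p-g)=\ab$, while $R^\top p=\rho(b_1+\kappa b_3)$ is a positive multiple of $\eb$.
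\end{proofa}

The signals $a_j$ and $\kappa$, and hence the existence of twins, depend on $p$ only. We therefore describe motions by $(q,z)$. In polar coordinates, \eqref{eq:q} reads
\begin{subequations}\label{eq:polar}
\begin{align}
\ddot\rho-\rho\dot\theta^2-\gamma\cos\theta&=a_1,\\
\rho\ddot\theta+2\dot\rho\dot\theta+\gamma\sin\theta&=a_2.\label{eq:tang}
\end{align}
\end{subequations}
If $\rho$ is known, \eqref{eq:q} becomes a linear equation with a quadratic output:
\begin{equation}\label{eq:lin}
\ddot q=\gamma+\beta q,\qquad |q|^2=\rho^2,
\end{equation}
where $\beta=\beta_1+i\beta_2:=(a_1+ia_2)/\rho$.

\subsection{Indistinguishable Motions}
\begin{theorem}[Classification]\label{th:class}
The twins $(\tilde q,\tilde z)$ of a motion, with $\tilde q=\tilde\rho e^{i\tilde\theta}$, are exactly the following.

$(i)$ \emph{Range twins:} $\tilde q$ solves \eqref{eq:q} with $\tilde\rho\not\equiv\rho$, and $\tilde z=z+c_0+c_1t$ for constants $c_0,c_1$ such that
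\begin{equation}\label{eq:range}
z\,(\tilde\rho-\rho)=(c_0+c_1t)\,\rho .
\end{equation}

$(ii)$ \emph{The mirror twin} $(\bar q,z)$, which is a twin if and only if $a_2\equiv0$ and $\bar q\not\equiv q$.

$(iii)$ \emph{Counter-rotating twins:} $\tilde\rho=\rho$, $\tilde z=z$, $\theta=s+d$ and $\tilde\theta=s-d$, where $\sin s$ never vanishes and, for a constant $H\ne0$,
\begin{equation}\label{eq:sd}
\dot d=\frac{H}{\rho^2\sin^2s},\qquad \dot s=\frac{\gamma\rho}{2H}\sin^3s\,\sin d .
\end{equation}
\end{theorem}
\begin{proofa}
By Lemma~\ref{lem:red}, twins are the other solutions of \eqref{eq:red}. Equation \eqref{eq:z} means that $\tilde z-z$ is affine in $t$, and \eqref{eq:kappa} is then equivalent to \eqref{eq:range}. This settles the case $\tilde\rho\not\equiv\rho$.

Let $\tilde\rho\equiv\rho$, so that $\tilde z\equiv z$. Put $s=(\theta+\tilde\theta)/2$ and $d=(\theta-\tilde\theta)/2$. By subtraction, $\tilde\theta$ satisfies \eqref{eq:polar} if and only if
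\begin{subequations}
\begin{align}
2\rho\dot s\dot d-\gamma\sin s\sin d&=0,\label{eq:d1}\\
\ddt(\rho^2\dot d)+\gamma\rho\cos s\sin d&=0.\label{eq:d2}
\end{align}
\end{subequations}
Consider
\begin{equation}\label{eq:H}
H:=\rho^2\dot d\,\sin^2s .
\end{equation}
Its derivative equals $\rho\sin s\cos s$ times the left side of \eqref{eq:d1}, plus $\sin^2s$ times the left side of \eqref{eq:d2}. Hence $H$ is constant.

If $H\neq0$, then $\sin s$ never vanishes, and \eqref{eq:H} and \eqref{eq:d1} give \eqref{eq:sd}. Conversely, \eqref{eq:sd} implies \eqref{eq:d1} and the constancy of \eqref{eq:H}, and therefore \eqref{eq:d2}.

If $H=0$, suppose that $\sin s\ne0$ on some interval. There $\dot d=0$, so $\sin d=0$ by \eqref{eq:d1}, and $\tilde q=q$. Both functions solve the linear equation \eqref{eq:lin}, so they agree everywhere, a contradiction. Thus $\sin s\equiv0$, that is, $\tilde q=\bar q$. Finally, $\bar q$ solves \eqref{eq:lin} if and only if $\beta$ is real.
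\end{proofa}

In case $(iii)$, $s$ stays in an interval of length $\pi$ while $d$ is strictly monotone. If $\rho$ is bounded, the two vehicles circle the magnetic axis in opposite directions in the long run. At an overflight one has $\sin d=\sin s$, and thus
\begin{equation}\label{eq:over}
\dot\theta=\frac{H}{\rho^2\sin^2s}+\frac{\gamma\rho\sin^4s}{2H}.
\end{equation}
So all overflights of a motion with a counter-rotating twin have the same direction, the sign of $H$.

\begin{theorem}[Global Observability]\label{th:obs}\

$(i)$ A motion has no twin if $z$ has at least two zeros and vanishes on no interval, $a_2\not\equiv0$, and there is an overflight in each direction.

$(ii)$ Let $(\rho,\theta,z)$ be any motion. For Lebesgue almost every pair of real polynomials $(f_1,f_2)$ of degrees at most $3$ and $6$, the motion $(\rho,\theta+f_1,z+f_2)$ has no twin on any subinterval.
\end{theorem}
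\begin{proofa}
$(i)$ Two zeros of $z$ force $c_0=c_1=0$ in \eqref{eq:range}. Then $\tilde\rho=\rho$ on a dense set, so there is no range twin. The mirror twin is excluded by $a_2\not\equiv0$, and counter-rotating twins by \eqref{eq:over}.

$(ii)$ A twin restricts to a twin on a compact interval $J$ with rational endpoints on which $\tilde\rho-\rho$ vanishes either identically or nowhere. There are countably many such intervals, so fix $J$. We use that a $C^1$ image of an open subset of $\R^k$ is null in $\R^n$ when $k<n$.

If $\tilde\rho\equiv\rho$, then $\theta+f_1$ either solves \eqref{eq:tang} with $a_2=0$, or equals $s+d$ for a solution of \eqref{eq:sd}. Since $\rho$ is fixed, each family depends in a $C^1$ manner on at most three parameters, namely the initial conditions and $H$. The parameters for which the solution exists on $J$ form an open set. Interpolation at four fixed points of $J$ expresses $f_1\in\R^4$ as a $C^1$ function of them. Hence $f_1$ lies in a null set.

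If $\tilde\rho-\rho$ has no zero, then \eqref{eq:range} gives
\[
z+f_2=(c_0+c_1t)\rho/(\tilde\rho-\rho).
\]
By \eqref{eq:polar}, the signals $a_1,a_2$ depend smoothly on $f_1$ and do not depend on $f_2$. The right side is thus a $C^1$ function of ten parameters: the four coefficients of $f_1$, the four real initial conditions of $\tilde q$, and $c_0,c_1$. Interpolation at seven points puts $(f_1,f_2)\in\R^{11}$ in a null set.
\end{proofa}

\subsection{LTV Model and Uniform Observability}
From now on, motions are defined on $[0,\infty)$.

\begin{assumption}[Bounded Motion]\label{as:bound}
The signals $p,\dot p,\ddot p$ are bounded, $\ddot p$ is Lipschitz, and $\rho_-\le\rho\le\rho_+$ for known constants $\rho_-,\rho_+>0$.
\end{assumption}

By the Arzel\`a--Ascoli theorem, every sequence of shifts $p(t_n+\cdot)$, $t_n\ge0$, has a subsequence that converges in $C^2$ on compact intervals. We call the limits \emph{limit motions}. They include $p$ itself and satisfy Assumption~\ref{as:bound}. They also inherit the following PE condition whenever $p$ satisfies it: for some $\delta,\mu>0$,
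\begin{equation}\label{eq:pe}
\forall t\ge0:\quad\frac1\delta\int_t^{t+\delta}|a_2(\tau)|\,\mathrm{d}\tau\ge\mu .
\end{equation}

Let $X=(X_0,X_1,X_2)^\top:=(1,q,\dot q)^\top$, and collect the products $X_jX_l$ in $Y:=(1,q,\dot q,q^2,q\dot q,\dot q^2)^\top$. By \eqref{eq:lin}, $\dot X=FX$ and $\dot Y=GY$, with
\[
\setlength{\arraycolsep}{3pt}
F=\begin{bmatrix}0&0&0\\0&0&1\\\gamma&\beta&0\end{bmatrix},\quad
G=\begin{bmatrix}
0&0&0&0&0&0\\
0&0&1&0&0&0\\
\gamma&\beta&0&0&0&0\\
0&0&0&0&2&0\\
0&\gamma&0&\beta&0&1\\
0&0&2\gamma&0&2\beta&0
\end{bmatrix}.
\]
Our state is the Hermitian matrix $\Xi:=YY^*$. We index its rows and columns by unordered pairs, so that $\Xi_{jl,kn}=X_jX_l\bar X_k\bar X_n$. Multiplying the relation $|q|^2-\rho^2=0$ by the entries of $XX^*$ gives linear virtual outputs:
\begin{subequations}\label{eq:ltv}
\begin{align}
\dot\Xi&=G\Xi+\Xi G^*,\\
1&=\Xi_{00,00},\label{eq:y0}\\
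0&=\Xi_{1l,1n}-\rho^2\,\Xi_{0l,0n},\qquad l,n\in\{0,1,2\}.\label{eq:y1}
\end{align}
\end{subequations}
In real coordinates $x\in\R^{36}$, this is an LTV system
\[
\dot x=A(\beta)x,\qquad y=C(\rho)x,
\]
with the known output $y=(1,0,\dots,0)^\top\in\R^{10}$.

\begin{theorem}[Uniform Observability]\label{th:uo}
Under Assumption~\ref{as:bound}, the pair $(A(\beta),C(\rho))$ is UO if and only if \eqref{eq:pe} holds and no limit motion has a counter-rotating twin. The second requirement is met in each of the following cases.

$(a)$ The mean rate of circling is uniformly zero:
\[
\lim_{L\to\infty}\ \sup_{t\ge0}|\theta(t+L)-\theta(t)|/L=0.
\]

$(b)$ For some $L,\nu>0$, every interval of length $L$ contains an overflight with $\dot\theta\ge\nu$ and one with $\dot\theta\le-\nu$.

$(c)$ For some constant $k\in\R$, $a_1+ka_2\ge0$ at all times.
\end{theorem}

The proof rests on two lemmas. The first concerns the smaller model with state $XX^*$. Let $\Nc$ be the real vector space of Hermitian solutions on $[0,\infty)$ of
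\[
\dot\Delta=F\Delta+\Delta F^*,\qquad \Delta_{00}\equiv\Delta_{11}\equiv0 .
\]

\begin{lemma}\label{lem:N}
Under Assumption~\ref{as:bound} and \eqref{eq:pe}, $\dim\Nc\le1$. For a nonzero $\Delta\in\Nc$, the entry $h=\Delta_{10}$ is a nonzero solution of $\ddot h=\beta h$. If moreover $\inf_t a_1>0$, then $\Nc=\{0\}$.
\end{lemma}
\begin{proofa}
Write $h=\Delta_{10}=\xi+i\zeta$. The equations for $\Delta_{10}$ and $\Delta_{20}$ give $\Delta_{20}=\dot h$ and $\ddot h=\beta h$. The equation for $\Delta_{11}$ gives $\Delta_{21}=i\ell$ with $\ell$ real. The remaining ones are
\[
i\dot\ell=\gamma\bar h+\Delta_{22},\qquad \dot\Delta_{22}=2\gamma\dot\xi+2\beta_2\ell .
\]
Hence $\Delta_{22}=-\gamma\xi$, and $\Delta$ is determined by $(\xi,\zeta,\ell)$, where
\begin{subequations}\label{eq:ker}
\begin{align}
\ddot\xi&=\beta_1\xi-\beta_2\zeta,&\ddot\zeta&=\beta_1\zeta+\beta_2\xi,\label{eq:k1}\\
\dot\ell&=-\gamma\zeta,&3\gamma\dot\xi&=-2\beta_2\ell .\label{eq:k2}
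\end{align}
\end{subequations}
Define
\[
D:=\gamma\xi|h|^2+2\ell(\xi\dot\zeta-\zeta\dot\xi),\qquad E:=\ell\xi^2/|h|^2,
\]
the latter where $h\ne0$. Since $\ddt(\xi\dot\zeta-\zeta\dot\xi)=\beta_2|h|^2$, differentiation gives
\begin{equation}\label{eq:DE}
\dot D=(3\gamma\dot\xi+2\beta_2\ell)|h|^2=0,\qquad \dot E=-\frac{\xi\zeta D}{|h|^4}.
\end{equation}

\emph{Step 1: if $\ell\xi\equiv0$, then $\Delta=0$.} Take an open interval $J$ on which $\beta_2\neq0$. If $\xi\ne0$ on a subinterval, then $\ell=0$ there. Then $\zeta=0$ by \eqref{eq:k2} and $\beta_2\xi=0$ by \eqref{eq:k1}, which is absurd. So $\xi=0$ on $J$, and \eqref{eq:ker} gives $\zeta=\ell=0$ on $J$. Thus $\Delta=0$ on $J$, and hence everywhere. In particular, $\Delta\ne0$ implies $h\not\equiv0$.

\emph{Step 2: if $\Delta\neq0$ and $D=0$, then $E$ is a nonzero constant, $\ell/E\ge1$, and $\beta_2$ has a zero.} The zeros of $h$ are simple, hence isolated. By \eqref{eq:DE}, $E$ is constant between them, and it has the same limit $\ell\dot\xi^2/|\dot h|^2$ on both sides of each. So $E$ is constant, and it is nonzero by Step 1. The definition of $E$ and continuity give $\ell/E\ge1$.

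Suppose that $\beta_2$ has no zero. Equations \eqref{eq:ker} and the condition $D=0$ are preserved by a change of sign of $(\beta_2,\zeta,\ell)$, and by a change of sign of $(\xi,\zeta,\ell)$. We may thus assume $\beta_2>0$ and $E>0$. Then $3\gamma\dot\xi\le-2E\beta_2$, and \eqref{eq:pe} gives $\xi\to-\infty$. For large $t$ put $r=\zeta/\xi$, so that $\ell=E(1+r^2)$. From $D=0$ and \eqref{eq:k2},
\[
\dot r=-\frac{\gamma\xi}{2E},\qquad \ddot r=\frac{\beta_2}{3}(1+r^2).
\]
Hence $r$ and $\dot r$ eventually increase to $+\infty$. By \eqref{eq:pe}, for large $t$,
\[
r(t+2\delta)\ge\delta\,\dot r(t+\delta)\ge\frac{\delta^2\mu}{3\rho_+}\,r(t)^2 .
\]
So $\ell$ grows faster than any exponential. This is impossible, since $\Delta$ solves a linear equation with bounded coefficients.

\emph{Step 3: $\dim\Nc\le1$.} Suppose otherwise. The constant $D$ is an odd continuous function of $\Delta\in\Nc$, so it vanishes at some $\Delta\ne0$. Let $\Delta'\in\Nc$ be independent of $\Delta$, with components $(\xi',\zeta',\ell')$, and put $w=\xi\ell'-\xi'\ell$. By \eqref{eq:k2},
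\[
\dot w=-\gamma(\xi\zeta'-\xi'\zeta),\qquad \beta_2w=-\tfrac{3\gamma}{2}(\xi\dot\xi'-\xi'\dot\xi).
\]
Thus $\beta_2w$ is $C^1$, and \eqref{eq:k1} gives $\ddt(\beta_2w)=-\tfrac32\beta_2\dot w$. It follows that
\[
\ddt\big((\beta_2w)^2w^3\big)=0 .
\]
By Step 2, $\beta_2$ has a zero, so $\beta_2^2w^5\equiv0$. Also by Step 2, $\ell$ has no zero and the zeros of $\xi$ are isolated. Take an interval on which $\beta_2\xi\neq0$. There $w=\dot w=0$, so $(\xi',\zeta',\ell')=\chi\,(\xi,\zeta,\ell)$ with $\chi=\xi'/\xi$. The first equation in \eqref{eq:k2} gives $\dot\chi\ell=0$. So $\chi$ is constant, and $\Delta'=\chi\Delta$ on this interval, hence everywhere. This is a contradiction.

\emph{Step 4: the case $\inf a_1>0$.} Let $\Delta\ne0$, and choose $k>0$ with $2\beta_1\ge k^2$. The function $N=|h|^2$ satisfies $\ddot N\ge k^2N$, so $f=\dot N+kN$ satisfies $\dot f\ge kf$.

If $f\le0$ at all times, then $h$ decays exponentially. Hence $\ddot h$ and $\dot h$ tend to zero, and $\ell$ converges. Since $\beta_2\ell\to0$, \eqref{eq:pe} gives $\ell\to0$. Then $D=0$, which contradicts $\ell/E\ge1$ in Step 2.

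If $f>0$ at some time, then $N$ grows exponentially. As $|\dot E|\le|D|/N$, the function $E$ is bounded for large $t$. For a suitable sequence $t_n\to\infty$, the solutions $\Delta(t_n+\cdot)/\|\Delta(t_n)\|$ converge to a nonzero element of the space $\Nc$ of a limit motion. Divide $\ell\xi^2=E|h|^2$ by $\|\Delta(t_n)\|^3$. Since $\|\Delta(t_n)\|\to\infty$, the limit satisfies $\ell\xi^2\equiv0$. This contradicts Step 1 for the limit motion.
\end{proofa}

The second lemma excludes infinitesimal twins.

\begin{lemma}\label{lem:inf}
Under Assumption~\ref{as:bound} and \eqref{eq:pe}, the only solution of $\ddot h=\beta h$ on $[0,\infty)$ with $\re(\bar qh)\equiv0$ is $h\equiv0$.
\end{lemma}
\begin{proofa}
Write $h=i\psi q$ with $\psi$ real. Then $\ddot\psi q+2\dot\psi\dot q+\gamma\psi=0$. Multiplying by $\bar q$ and separating imaginary and real parts gives
\[
2\rho\dot\theta\dot\psi=\gamma\psi\sin\theta,\qquad \ddt(\rho^2\dot\psi)=-\gamma\rho\psi\cos\theta .
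\]
Hence $H_0:=\rho^2\dot\psi\sin^2\theta$ is constant.

Suppose $H_0\neq0$. Then $\sin\theta$ never vanishes, and $\dot\psi/H_0\ge\rho_+^{-2}$, so $|\psi|\to\infty$. Since $\dot\theta=\gamma\rho\psi\sin^3\theta/(2H_0)$ is bounded, $\sin\theta\to0$ and $\theta$ converges. The function $\ddot\theta$ is bounded and Lipschitz, so Barbalat's lemma gives $\dot\theta\to0$ and $\ddot\theta\to0$. By \eqref{eq:tang}, $a_2\to0$, contradicting \eqref{eq:pe}.

So $H_0=0$. Since $a_2\not\equiv0$, one has $\sin\theta\ne0$ on some interval. There $\dot\psi=0$, and then $\psi=0$. Thus $h$ vanishes on an interval, and hence everywhere.
\end{proofa}

\noindent\textbf{Proof of Theorem~\ref{th:uo}:}
\emph{Sufficiency.} Suppose that the pair is not UO. Then there are times $t_n$ and unit initial states at $t_n$ whose output energy on $[t_n,t_n+n]$ is at most $1/n$. Passing to a subsequence, we obtain a limit motion and a nonzero Hermitian solution $\Xi$ of its LTV system with zero output on $[0,\infty)$. We work with this limit motion.

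Regard $\Xi$ as a tensor $T\in\Cx^{3\times3}\otimes\Cx^{3\times3}$ by setting $T_{jk,ln}=\Xi_{jl,kn}$. It is symmetric under exchange of the two factors, and $YY^*$ corresponds to $M\otimes M$ with $M=XX^*$. Let $\Phi(t)$ be the transition matrix of $F$ from time $0$, and let $\mathcal L_tZ=\Phi(t)Z\Phi(t)^*$. Then
\[
T(t)=(\mathcal L_t\otimes\mathcal L_t)\,T(0).
\]
Indeed, this holds for $YY^*$ with $Y=(X_jX_l)$ and arbitrary $X(0)\in\Cx^3$. These matrices span the Hermitian matrices, because the monomials $X_jX_l\bar X_k\bar X_n$ are linearly independent.

Define $\lambda_t(Z)=(\mathcal L_tZ)_{11}-\rho(t)^2(\mathcal L_tZ)_{00}$ and $\mathcal V=\bigcap_{t\ge0}\ker\lambda_t$. The vanishing of the outputs \eqref{eq:y1} reads $(\lambda_t\otimes\mathcal L_t)T(0)=0$. Since $\mathcal L_t$ is invertible, $T(0)\in\mathcal V\otimes\Cx^{3\times3}$. By symmetry, $T(0)\in\mathcal V\otimes\mathcal V$.

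The space $\mathcal V$ is stable under $Z\mapsto Z^*$ and contains $M(0)$. Moreover, $(\mathcal L_tZ)_{00}=Z_{00}$ and $M_{00}=1$. So $\mathcal V$ is spanned by $M(0)$ and the initial values of the elements of $\Nc$. Since $T_{00,00}=0$, the term $M\otimes M$ is absent from $T$. As $T\ne0$, Lemma~\ref{lem:N} shows that $\Nc$ is spanned by one nonzero $\Delta$, and that
\[
T=c_1(M\otimes\Delta+\Delta\otimes M)+c_2\,\Delta\otimes\Delta .
\]
The constants $c_1,c_2$ are not both zero, and they are real because $\Xi$ is Hermitian.

The column pairs $10$ and $01$ of $\Xi$ coincide, so $T_{11,00}=T_{10,01}$. With $h=\Delta_{10}\not\equiv0$, this identity reads
\[
0=2c_1\re(\bar qh)+c_2|h|^2 .
\]
Hence $c_1\ne0$, and Lemma~\ref{lem:inf} gives $c_2\neq0$. Now $\tilde q=q+(c_2/c_1)h$ solves \eqref{eq:lin}, including $|\tilde q|=\rho$. Thus $(\tilde q,z)$ is a twin of the limit motion. Since $a_2\not\equiv0$, it is counter-rotating by Theorem~\ref{th:class}, a contradiction.

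\emph{Necessity.} Inequality \eqref{eq:uo} passes to every limit motion. It is therefore enough to find a nonzero solution with zero output for one of them. If a limit motion has a twin with the same $\rho$, the difference of the two matrices $YY^*$ is such a solution.

If \eqref{eq:pe} fails, then $\int_{t_n}^{t_n+n}|a_2|\le1/n$ for some times $t_n$, so some limit motion has $a_2\equiv0$. It has a mirror twin unless $q$ is real. If $q$ is real, take a nonzero real solution $h$ of $\ddot h=\beta h$. For real $\sigma$, the function $q+i\sigma h$ solves the differential equation in \eqref{eq:lin} and has squared modulus $\rho^2+\sigma^2h^2$. The derivative of its matrix $YY^*$ at $\sigma=0$ is the required solution.

\emph{Cases $(a)$--$(c)$.} Each condition passes to limit motions. Suppose that a limit motion has a counter-rotating twin. By \eqref{eq:sd},
\[
|\theta(L)-\theta(0)|\ge|H|L/\rho_+^2-\pi ,
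\]
which contradicts $(a)$. Equation \eqref{eq:over} contradicts $(b)$. Finally, $h=q-\tilde q=2i\rho e^{is}\sin d$ is a nonzero solution of $\ddot h=\beta h$ with infinitely many zeros. Integration by parts between two zeros gives $\int(|\dot h|^2+\beta|h|^2)=0$. Adding $k$ times the imaginary part to the real part gives
\[
\int\big(|\dot h|^2+(\beta_1+k\beta_2)|h|^2\big)=0,
\]
which contradicts $(c)$.\hfill$\blacksquare$

\subsection{Observer Design}
The matrices in \eqref{eq:ltv} depend on $\rho$, which is not measured. We recover it from the equatorial crossings. These are visible on board, since they are the instants at which $\eb$ is perpendicular to $\mb$.

\begin{assumption}[Equatorial Crossings]\label{as:cross}
There are $\delta_z,\nu_z>0$ such that $z$ has a zero in every interval of length $\delta_z$, and $|z|+|\dot z|\ge\nu_z$ at all times.
\end{assumption}

We allow the sensors to be inexact, and denote by $\check a_j$, $\check\kappa$ and $\check B$ the quantities computed from their readings. Fix a dwell time $\tau_0>0$. Let $t_0$ be the first zero of $\check\kappa$, and let $t_k$ be its first zero in $[t_{k-1}+\tau_0,\infty)$. The first stage of the observer is
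\begin{subequations}\label{eq:axial}
\begin{align}
\dot{\hat z}&=\hat u,\qquad \dot{\hat u}=g_3+\check a_3,&&t\ne t_k,\\
\hat z(t_k^+)&=0,&&k\ge0,\\
\hat u(t_k^+)&=\hat u(t_k^-)-\frac{\hat z(t_k^-)}{t_k-t_{k-1}},&&k\ge1.
\end{align}
\end{subequations}
Let $\hat\rho$ be the projection of $\hat z/\check\kappa$ onto $[\rho_-,\rho_+]$, with $\hat\rho=\rho_+$ when $\check\kappa=0$. The second stage is the Riccati observer \eqref{eq:ric} with $y=(1,0,\dots,0)^\top$ and the matrices
\begin{equation}\label{eq:hatAC}
\hat A=A\big((\check a_1+i\check a_2)/\hat\rho\big),\qquad \hat C=C(\hat\rho).
\end{equation}
Let $\hat\Xi$ be the matrix with coordinates $\hat x$, and put $\hat q=\hat\Xi_{01,00}$. With the convention $\arg0=0$, the estimates are
\begin{subequations}\label{eq:est}
\begin{align}
\hat p&=(\re\hat q,\ \im\hat q,\ \hat z)^\top,\\
\hat v&=(\re\hat\Xi_{02,00},\ \im\hat\Xi_{02,00},\ \hat u)^\top,\\
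\hat R&=R_3(\arg\hat q)\,\check B^\top .
\end{align}
\end{subequations}

\begin{theorem}[Global Exponential Convergence]\label{th:main}
Let Assumptions~\ref{as:meas}--\ref{as:cross} and \eqref{eq:pe} hold. Suppose that no limit motion has a counter-rotating twin, as is the case under $(a)$, $(b)$ or $(c)$ of Theorem~\ref{th:uo}. Then there are $c,\lambda,\varepsilon_0>0$, independent of $R(\cdot)$ and of the initial estimates, with the following property. If the sensor errors are continuous, have norm at most $\varepsilon\le\varepsilon_0$, and leave the two direction readings of unit length, then the observer \eqref{eq:axial}--\eqref{eq:est} satisfies
\begin{multline}\label{eq:bound}
\|\hat p-p\|+\|\hat v-v\|+\|\hat R-R\|\\
\le c\,(1+r_0)\,e^{-\lambda t}+c\,\varepsilon\ln(1/\varepsilon)
\end{multline}
for all $t\ge0$, where $r_0=|\hat z(0)|+|\hat u(0)|+\|\hat x(0)\|$. For exact sensors the last term is zero.
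\end{theorem}
\begin{proofa}
Put $\varepsilon_*=\varepsilon\ln(1/\varepsilon)$, with $\varepsilon_*=0$ if $\varepsilon=0$. Implied constants are independent of $\varepsilon$, of $R(\cdot)$ and of the initial estimates. Since $\|\mb\times\eb\|=\rho/\|p\|$ is bounded away from zero and $\ab$ is bounded, the errors in $\check a_j$, $\check\kappa$ and $\check B$ are $O(\varepsilon)$.

\emph{First stage.} At each zero of $z$ one has $|\dot z|\ge\nu_z$, and $\ddot z$ is bounded. At a fixed small distance on the two sides of such a zero, $\kappa=z/\rho$ therefore has opposite signs and is bounded away from zero. For small $\varepsilon$, the continuous signal $\check\kappa$ vanishes in between. Hence, for a constant $T_0$,
\[
t_0\le T_0,\qquad \tau_0\le t_k-t_{k-1}\le T_0,\qquad z(t_k)=O(\varepsilon).
\]
The error $e=\hat z-z$ satisfies $e(t_k^+)=O(\varepsilon)$, and $\ddot e=O(\varepsilon)$ between jumps. So
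\[
\hat z(t_k^-)=(t_k-t_{k-1})\,\dot e(t_k^-)+O(\varepsilon),\qquad k\ge1,
\]
and the jump rule gives $\dot e(t_k^+)=O(\varepsilon)$. Thus $e$ and $\dot e$ are $O(\varepsilon)$ after $t_1\le2T_0$. They are $O(1+r_0)$ before $t_1$.

\emph{Estimate of $\rho$.} For $t>t_1$ and $\check\kappa\ne0$,
\[
\hat z/\check\kappa-\rho=\big(e+\rho(\kappa-\check\kappa)\big)/\check\kappa .
\]
If $|z|$ exceeds a fixed multiple of $\varepsilon$, then $|\check\kappa|\ge|z|/(2\rho_+)$. Together with the projection, this gives
\[
|\hat\rho-\rho|=O\big(\min\{1,\varepsilon/|z|\}\big)\quad\text{where }z\neq0 .
\]
Split a unit interval into a fixed number of pieces, on each of which $\dot z$ varies by at most $\nu_z/4$. Let $\sigma\le\nu_z/2$. On a piece that meets $\{|z|\le\sigma\}$, Assumption~\ref{as:cross} gives $|\dot z|\ge\nu_z/4$. Hence this set has measure $O(\sigma)$ in each unit interval, and the same is trivially true for $\sigma>\nu_z/2$. Integrating over level sets, for $t\ge t_1$,
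\[
\int_t^{t+1}|\hat\rho-\rho|=O\Big(\int_0^1\min\{1,\varepsilon/\sigma\}\,\mathrm{d}\sigma\Big)=O(\varepsilon_*).
\]

\emph{Second stage.} The matrices $\hat A,\hat C$ are bounded. After $t_1$, they differ from $A,C$ by $O(\varepsilon_*)$ in $L^1$ norm on each unit interval. By Gr\"onwall's inequality, the observability Gramians of the two pairs on windows of fixed length then differ by $O(\varepsilon_*)$. Theorem~\ref{th:uo} shows that $(\hat A,\hat C)$ satisfies \eqref{eq:uo} for $t\ge t_1$ if $\varepsilon_0$ is small. Lengthening the window by $2T_0$ extends this to all $t\ge0$, with constants independent of $\varepsilon$.

Consequently $K$ is bounded and $\hat A-K\hat C$ is uniformly exponentially stable. The error $\tilde x=x-\hat x$ obeys
\[
\dot{\tilde x}=(\hat A-K\hat C)\tilde x+\big(A-\hat A-K(C-\hat C)\big)x .
\]
Since $x$ is bounded, the forcing term is bounded on $[0,t_1]$ and has $L^1$ norm $O(\varepsilon_*)$ on each later unit interval. Variation of constants bounds $\|\tilde x\|$ by the right side of \eqref{eq:bound}. This covers $\hat p$ and $\hat v$. The bound for $\hat R$ follows from Lemma~\ref{lem:red} and the inequality $|e^{i\arg\hat q}-e^{i\theta}|\le2|\hat q-q|/\rho_-$.
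\end{proofa}

\begin{remark}[Reduced-Order Observer]
Suppose that $\inf_t a_1>0$, so that the apparent acceleration always has a component pointing away from the magnetic axis. Then \eqref{eq:ltv} can be replaced by the nine-dimensional model
\[
\dot M=FM+MF^*,\quad 1=M_{00},\quad 0=M_{11}-\rho^2M_{00},
\]
with $q=M_{10}$ and $\dot q=M_{20}$. Its solutions with zero output form $\Nc$. Under Assumption~\ref{as:bound} and \eqref{eq:pe}, Lemma~\ref{lem:N} gives $\Nc=\{0\}$ for every limit motion, so the compactness argument in Theorem~\ref{th:uo} gives UO. The proof of Theorem~\ref{th:main} then applies unchanged. Apart from the Riccati matrix and a timer, this observer has eleven states.
\end{remark}

\begin{remark}[Gyroscope Faults]
The observer can run alongside that of \cite{BB} and is unaffected by any gyroscope bias, saturation or failure. The price is that all estimates now depend on the magnetometer, whereas roll and pitch can be decoupled from it in \cite{BB}.
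\end{remark}

\section{Examples}\label{sec:examples}
The following examples are verified analytically. The first satisfies our hypotheses. The other two show what can happen when they are weakened.

\emph{An eight-shaped trajectory.} In north-east-down coordinates, the trajectory simulated in \cite{BB} is
\[
\big(\cos5t,\ \tfrac14\sin10t,\ -\tfrac{\sqrt3}{4}\sin10t\big),
\]
with gravity $(0,0,9.81)$ and field direction $(1,0,1)/\sqrt2$. Place the landmark at $(-2,0,2)$. In our coordinates, $\gamma=9.81/\sqrt2$ and
\begin{align*}
\sqrt2\,z&=\cos5t\,\big(1-\tfrac{\sqrt3}{2}\sin5t\big),\\
\sqrt2\,p_1&=-4-\cos5t-\tfrac{\sqrt3}{4}\sin10t,\qquad p_2=-\tfrac14\sin10t,\\
\sqrt2\,\rho a_2&=p_2\,(409.81+75\cos5t).
\end{align*}
The motion is periodic, the zeros of $z$ are simple, and $a_2\not\equiv0$. Since $p_1<0$, the angle $\theta$ is bounded and case $(a)$ holds. Theorem~\ref{th:main} therefore applies, whatever the attitude $R(\cdot)$.

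\emph{PE of the bearing is not enough.} Take $\rho\equiv1$, $z=\sin t$ and $0<H<\sqrt{\gamma/2}$. Solve \eqref{eq:sd} from $s(0)=\pi/2$, $d(0)=-\pi/2$. Then
\[
\int_{\pi/2}^{s}\frac{\mathrm{d}\sigma}{\sin^5\sigma}=-\frac{\gamma\cos d}{2H^2},
\]
so $s$ stays in a compact subset of $(0,\pi)$, and both $e^{i(s+d)}$ and $e^{i(s-d)}$ are periodic. The angle $\theta=s+d$ tends to $+\infty$, although $\theta(0)=0$ and $\dot\theta(0)=H-\gamma/(2H)<0$. A free pendulum cannot both reverse and rotate, so \eqref{eq:tang} shows that $a_2\not\equiv0$.

Both twins thus satisfy Assumptions~\ref{as:meas}--\ref{as:cross} and \eqref{eq:pe}. They also satisfy the PE condition of \cite[Lemma 1]{BB}, because the elevation of the bearing over the equatorial plane oscillates between $\pm\pi/4$. Their distance $2|\sin d|$ does not tend to zero, so no estimator using \eqref{eq:meas} converges on both. The vehicle passes under the magnetic axis in both directions, but over it in one direction only. Passes below the axis therefore cannot replace the overflights in Theorem~\ref{th:obs}$(i)$.

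\emph{One equatorial crossing is not enough.} On $[0,1]$, take $\rho\equiv1$ and $\theta=\pi+\sigma\sin4\pi t$. For $\sigma=0$ one has $a_1+ia_2\equiv\gamma$, and $\tilde q\equiv-2$ also solves \eqref{eq:q}. For small $\sigma>0$, the solution with $\tilde q(0)=-2$ and $\dot{\tilde q}(0)=0$ satisfies $\tilde\rho>3/2$ by continuous dependence. Put $z=(t-\tfrac12)/(\tilde\rho-1)$. This motion has one crossing, overflights in both directions, and $a_2\not\equiv0$. Yet it has a range twin by \eqref{eq:range}.

\section{Conclusion}\label{sec:conclusion}
When the magnetic field is noncollinear with gravity and with the bearing, an accelerometer, a magnetometer and one bearing determine the full state along generic motions, with no knowledge of the angular velocity. The only ambiguities are range, mirror and counter-rotating twins. Under boundedness, crossing and PE conditions, and in the absence of counter-rotating twins of the limit motions, a Riccati observer recovers the state globally and exponentially and tolerates small sensor errors.

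The observer relies on equatorial crossings, although Theorem~\ref{th:obs}$(ii)$ shows that generic motions are observable without them. We do not know a Riccati design for that case. Numerical and experimental evaluation is also left for future work.

\end{document}
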